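# Order barriers for bilinear Koopman surrogates of sampled control-affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time bilinear Koopman surrogates, such as those of SafEDMD, are affine in the input although the sampled plant is not. Existing error bounds charge a term of order $h^2$ in the sampling period $h$ for this mismatch. We ask how far the choice of dictionary can raise this order. We consider smooth control-affine plants on compact domains, and dictionaries of any size that may depend on the plant and on $h$ but have a fixed bi-Lipschitz constant. If there is one input and every orbit of the input field leaves the domain, an explicit dictionary satisfies a proportional error bound of order $h^4$. For generic drift, no dictionary does better, and limiting the discrete generator of the surrogate to norm $h^{-\alpha}$, $\alpha>0$, gives the optimal order $\min\{2+\alpha,4\}$. The optimal order is two for generic plants with several inputs, and also when an input field has a nonstationary orbit trapped in the interior of the domain. For the inverted pendulum it is seven. Finally, under a generic bracket condition, iterating a bilinear surrogate over a fixed horizon is at best first-order accurate.

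## 1 Introduction

Extended dynamic mode decomposition (EDMD; Williams et al., 2015) approximates the Koopman operator by regression on a dictionary of observables. For a control-affine plant, the Koopman generator is affine in the input, which suggests bilinear surrogates. The SafEDMD framework of Strässer et al. (2024) learns such a surrogate from sampled data at $m+1$ constant inputs and designs a robust controller from a proportional error bound. Sampling, however, destroys input affinity. The resulting *bilinearization error* remains even with unlimited data and an invariant dictionary.

Peitz et al. (2020) show that this error is $O(h^2)$ and note that the order cannot be improved for the Koopman operator in general. The same term appears in Theorem 3.1 of Strässer et al. (2024) and in the kernel-based bounds of Strässer et al. (2025a); see Strässer et al. (2025b) for a survey. Other recent work measures the accuracy of a given dictionary (Haseli et al., 2026), or studies exact linear embeddings (Heeg and Worthmann, 2026; Shang et al., 2026) and exact continuous-time bilinear embeddings (Katayama and Susuki, 2026). Arapostathis et al. (1989) treat the effect of sampling on exact linearizability. To our knowledge, the best order in $h$ over all dictionaries has not been studied.

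A surrogate only has to be accurate on the observables that the user selects. We therefore ask whether the term $h^2$ belongs to the plant or to the dictionary. For smooth plants and uniformly bi-Lipschitz dictionaries, we obtain the following answers.

1. For constant input fields, or one input field without trapped orbits, we construct surrogates with a proportional bound of order four on the full residual.
2. For generic drift, we prove that four is optimal for these plants, and we determine the exact trade-off between the order and the size of the surrogate matrices.
3. We prove that order two is optimal for generic multi-input plants and in the presence of a nonstationary trapped input orbit. The pendulum benchmark of SafEDMD has optimal order seven.
4. Under a generic bracket condition, we prove that lifted multi-step predictions have at most order one. For the plants in item 1, re-lifting after each step gives order three.

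Raising an order by a near-identity change of variables goes back to the effective order of Runge–Kutta methods (Butcher, 1969). The main difficulty here lies in the lower bounds, which must cover nonsmooth dictionaries of unbounded size.

Section 2 defines the optimal order. Section 3 constructs the surrogates, and Section 4 states the matching barriers. Section 5 determines the optimal order of three benchmark systems. The longer proofs are in the appendices.

## 2 Bilinear surrogates of the sampled Koopman operator

### 2.1 Sampled-data Koopman representation

Consider
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i \tag{1}$$
with smooth vector fields and $f(0)=0$. The sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact and contain the origin in their interiors. Let $\mathbb D$ be a closed ball around the origin with $\mathbb X\subset\operatorname{int}\mathbb D$. We cut off the vector fields outside a neighborhood of $\mathbb D$, which does not affect any statement below for small $h$.

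Let $F_t^u$ be the flow for the constant input $u$, and let $\mathcal K_t^u\varphi=\varphi\circ F_t^u$. Vector fields act on functions by $f\varphi=D\varphi\,f$. Products denote compositions of these operators, and $\operatorname{ad}_gY=[g,Y]=gY-Yg$. For a quantity that is smooth in $(x,u,h)$ up to $h=0$, a bound $O(h^p)$ carries over to its derivatives in $x$ and $u$ by Taylor's theorem. Constants $C$ never depend on $h$.

The bilinearization error of an observable $\varphi$ is
$$\beta_h\varphi(\cdot,u)=\mathcal K_h^u\varphi-\mathcal K_h^0\varphi-\sum_{i=1}^m u_i(\mathcal K_h^{e_i}-\mathcal K_h^0)\varphi. \tag{2}$$
It vanishes at $u=0$, and terms of $\mathcal K_h^u\varphi$ that are affine in $u$ do not contribute to it. Hence $\|\beta_h\varphi\|\le Ch^2\|u\|$ on $\mathbb X\times\mathbb U$ whenever $\varphi$ is smooth in $(x,h)$.

### 2.2 Surrogates and their order

A dictionary $\Phi:\mathbb D\to\mathbb R^N$ with $\Phi(0)=0$ is *$L$-admissible* if
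$$L^{-1}\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb D. \tag{3}$$
This normalization excludes dictionaries that achieve a small error by suppressing part of the state. Every $C^1$ dictionary that contains the state, as in SafEDMD, is admissible for some $L$ once the constant observable is removed.

A *surrogate* consists of a dictionary and matrices $A,B_0,\dots,B_m$. Its residual $r$ is defined by
$$\Phi(F_h^u(x))=A\Phi(x)+B_0u+\sum_{i=1}^m u_iB_i\Phi(x)+r(x,u). \tag{4}$$
Its *error constant* is the smallest $c\in[0,\infty]$ such that
$$\|r(x,u)\|\le c\,(\|\Phi(x)\|+\|u\|)\qquad\text{on }\mathbb X\times\mathbb U.$$
Its *stiffness* is the norm of its discrete generator,
$$M=h^{-1}\max\{\|A-I\|,\|B_1\|,\dots,\|B_m\|\}.$$

A class of surrogates has *optimal order $p$* if both of the following hold.

- For some $L$ and all small $h$, it contains an $L$-admissible surrogate with $c\le Ch^p$.
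- For every $L$, there are $c_0,h_0>0$ such that all its $L$-admissible members with $h\le h_0$ satisfy $c\ge c_0h^p$.

The optimal order of a plant refers to the class of all surrogates. The dictionary, its size and the matrices may all depend on $h$.

## 3 Bilinear surrogates of fourth order

We call the inputs *rectifiable* if there are smooth maps $\phi:\mathbb R^n\to\mathbb R^{n_0}$ and $\pi:\mathbb R^{n_0}\to\mathbb R^n$ such that $\pi\circ\phi=\mathrm{id}$, $\phi(0)=0$, and each $g_i\phi$ is constant near $\mathbb X$. Constant input fields are rectifiable with $\phi=\mathrm{id}$. For one input, a topological condition suffices. The existence of the time function $s$ in the next proof is classical (cf. Duistermaat and Hörmander, 1972).

**Lemma 3.1.** *If $m=1$ and no forward orbit of $g=g_1$ is contained in $\mathbb X$, then the input is rectifiable with $n_0=n+1$.*

**PROOF.** Let $\gamma_t$ be the flow of $g$, and let $\mathbb X_\delta$ be the closed $\delta$-neighborhood of $\mathbb X$. There are $\delta,T>0$ such that no orbit segment of duration $T$ lies in $\mathbb X_\delta$. Otherwise, the initial points of segments of duration $k$ in $\mathbb X_{1/k}$ would accumulate at a point whose forward orbit stays in $\mathbb X$.

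Take a smooth $\eta\ge0$ that vanishes on $\mathbb X_{\delta/2}$ and is positive outside $\mathbb X_\delta$. Set $\Theta(x,t)=\int_0^t\eta(\gamma_\tau x)\,d\tau$. Then $\Theta(\cdot,T)$ has a positive minimum $\Theta_0$ on $\mathbb X_\delta$. Choose a smooth $\sigma$ with $\sigma(0)=1$ and $\sigma=0$ on $[\Theta_0,\infty)$, and define
$$s(x)=-\int_0^T\sigma(\Theta(x,t))\,dt.$$
On $\mathbb X_\delta$, the upper limit can be replaced by $\infty$. For $x\in\operatorname{int}\mathbb X_{\delta/2}$ and small $\tau\ge0$, we have $\Theta(x,\tau)=0$ and $\Theta(\gamma_\tau x,t)=\Theta(x,t+\tau)$. Thus $s(\gamma_\tau x)=s(x)+\tau$.

Consequently, $\phi(x)=(\gamma_{-s(x)}x,\ s(x))$ satisfies $g\phi=(0,1)$ near $\mathbb X$. It has the left inverse $\pi(y,t)=\gamma_ty$. A translation ensures $\phi(0)=0$. $\square$

Rectification removes the $h^2$ term of (2). The $h^3$ term disappears if the state is first moved back along the drift by one third of a sampling period.

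**Theorem 3.2.** *Let the inputs be rectifiable, and set*
$$\phi_h=\phi\circ F^0_{-h/3}. \tag{5}$$
*Then, for small $h$, the map $\phi_h$ is $L$-admissible with $L$ independent of $h$, and $\|\beta_h\phi_h\|\le Ch^4\|u\|$ on $\mathbb X\times\mathbb U$.*

**PROOF.** The map $\phi_h$ and its left inverse $\pi_h=F^0_{h/3}\circ\pi$ are Lipschitz on bounded sets, uniformly in $h$. This gives (3).

Let $\mathcal L=f+\sum_iu_ig_i$. Near $\mathbb X$, the function $\mathcal L\phi-f\phi$ is constant in $x$, so $\mathcal L^2\phi=\mathcal Lf\phi$ and $\mathcal L^3\phi=\mathcal L^2f\phi$. Since $\phi_h=\phi-\frac h3f\phi+O(h^2)$,
$$\begin{aligned}\mathcal K_h^u\phi_h&=\phi_h+h\mathcal L\phi_h+\tfrac{h^2}2\mathcal L^2\phi-\tfrac{h^3}6\mathcal L^2f\phi+\tfrac{h^3}6\mathcal L^3\phi+O(h^4)\\&=\phi_h+h\mathcal L\phi_h+\tfrac{h^2}2\mathcal Lf\phi+O(h^4).\end{aligned}$$
The three explicit terms are affine in $u$. Hence $\beta_h\phi_h$ is $h^4$ times a smooth function that vanishes at $u=0$. $\square$

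Next we close the model, so that the bound also covers the projection error. The construction is a weighted finite-difference version of dictionaries of iterated derivatives (Mamakoukas et al., 2021).

**Theorem 3.3.** *Let $\phi_h$ be uniformly admissible and smooth in $(x,h)$ up to $h=0$, with $\|\beta_h\phi_h\|\le Ch^p\|u\|$ on $\mathbb X\times\mathbb U$. For every $\alpha>0$ and all small $h$, there is a surrogate, with $N$ and $L$ independent of $h$, such that*
$$M=h^{-\alpha},\qquad c\le Ch^{\min\{p,\,2+\alpha\}}.$$

**PROOF.** Set $\Delta_0=(\mathcal K_h^0-I)/h$ and $\Delta_i=(\mathcal K_h^{e_i}-\mathcal K_h^0)/h$. These operators annihilate constants and preserve smoothness in $(x,h)$. Fix an integer $\ell\ge1+1/\alpha$. For a word $w$ over $\{0,\dots,m\}$, let $\Delta_w$ be the corresponding product, and define
$$\psi_w=\Delta_w\phi_h-(\Delta_w\phi_h)(0),\qquad \Phi=(\Phi_w)_{|w|\le\ell},\qquad \Phi_w=h^{\alpha|w|}\psi_w.$$
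The block of the empty word is $\phi_h$, and all blocks are uniformly Lipschitz. Thus $\Phi$ is uniformly admissible.

Since $F_h^0(0)=0$, we have $(\Delta_{0w}\phi_h)(0)=0$. For $|w|<\ell$, equation (2) therefore reads
$$\mathcal K_h^u\Phi_w=\Phi_w+h^{1-\alpha}\Big(\Phi_{0w}+\sum_iu_i\Phi_{iw}\Big)+h^{1+\alpha|w|}\sum_iu_i(\Delta_{iw}\phi_h)(0)+h^{\alpha|w|}\beta_h\psi_w.$$
We use all terms except the last as block $w$ of the model. The residual is at most $Ch^p\|u\|$ for the empty word and at most $Ch^{2+\alpha}\|u\|$ for the others.

For $|w|=\ell$, we predict that $\Phi_w$ stays unchanged. As $\|F_h^u(x)-x\|\le Ch(\|x\|+\|u\|)$, the residual is at most $Ch^{1+\alpha\ell}(\|x\|+\|u\|)$. Here $1+\alpha\ell\ge2+\alpha$ and $\|x\|\le L\|\Phi(x)\|$.

Finally, each of $A-I,B_1,\dots,B_m$ is $h^{1-\alpha}$ times a nonzero partial isometry. $\square$

The weights only control the residual of the auxiliary observables. The gain in predicting the state does not depend on them, and the regression of SafEDMD realizes it. This regression obtains $A$ from the regressors $\Phi(x)$ at the input $0$, and $(B_0e_i,\ A+B_i)$ from the regressors $(1,\Phi(x))$ at the input $e_i$.

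**Corollary 3.4.** *Let $\phi_h$ be as in Theorem 3.2. Suppose that the span of $1$ and $\Phi$ contains the components of $\phi_h,\mathcal K_h^0\phi_h,\mathcal K_h^{e_1}\phi_h,\dots,\mathcal K_h^{e_m}\phi_h$, and write $\phi_h=R\Phi$. For noise-free data with regressor matrices of full row rank, the SafEDMD surrogate satisfies $\|Rr(x,u)\|\le Ch^4\|u\|$. The re-lifted predictor*
$$\tilde x^+=\pi_h\Big(R\Big[A\Phi(\tilde x)+B_0u+\sum_iu_iB_i\Phi(\tilde x)\Big]\Big)$$
*has error $O(h^3)$ over any fixed time horizon, as long as the true and predicted trajectories stay in $\mathbb X$.*

**PROOF.** Least squares is linear in the targets and reproduces every target in the span of the regressors. Hence $Rr=\beta_h\phi_h$, and $\tilde x^+=F_h^u(\tilde x)+O(h^4)$. Since $F_h^u$ has Lipschitz constant $1+O(h)$, summing over $O(1/h)$ steps gives the claim. $\square$

**Remark 3.5.** These dictionaries depend on the plant and contain $\phi_h$ in place of $x$. The results describe what a choice of dictionary can achieve. We make no claim about the amount of data needed to learn such a dictionary, or about the feasibility of a subsequent controller design.

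## 4 Order barriers for all admissible dictionaries

### 4.1 One-step error bounds

An *input direction* is a vector field $g=\sum_i\bar u_ig_i$ with constant $\bar u\in\mathbb R^m$. The bracket conditions below all have the same form.

Let $Y$ be a vector field, $Y_j=\operatorname{ad}_g^jY$, and $\kappa>0$. We call $(g,Y)$ *$\kappa$-curved* if, on some open subset of $\operatorname{int}\mathbb X$, there are smooth functions $a_0,\dots,a_J,b$ with
$$\sum_{j=0}^J(\kappa+j)\,a_jY_j=b\,g,\qquad W:=\sum_{j=0}^Ja_jY_{j+1}\not\equiv0. \tag{6}$$
For example, this holds for every $\kappa$ if, on such an open set, $g\ne0$, $Y$ is parallel to $g$, and $[g,Y]\ne0$.

**Theorem 4.1.** *Let $g$ be an input direction and $L\ge1$. There are $c_0,h_0>0$ such that every $L$-admissible surrogate with $h\le h_0$, of any size $N$, satisfies*

1. *$c\ge c_0h^4$, if $(g,\operatorname{ad}_g^2f)$ is $4$-curved;*
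2. *$c\ge c_0h^2/(1+M)$, if $(g,\operatorname{ad}_gf)$ is $2$-curved;*
3. *$c\ge c_0h^2$, if $(g,g_j)$ is $2$-curved for some $j$, or if $g$ has a nonstationary forward orbit contained in $\operatorname{int}\mathbb X$.*

**PROOF** (Sketch). We integrate (4) against test functions, so that no derivative falls on $\Phi$. If the error were smaller than claimed, certain differential operators would annihilate the dictionary asymptotically. Such operators form a left ideal, and (6) places a nonzero vector field in it, contradicting (3). Along a trapped orbit, the dictionary would instead have to grow linearly. The full proof is in Appendix A. $\square$

We call a property *generic* if it holds on an open and dense set in the $C^{n+2}(\mathbb D)$ topology.

**Proposition 4.2.** *If $g\not\equiv0$ on $\operatorname{int}\mathbb X$, the hypotheses of items 1 and 2 hold for generic $f$. If $m\ge2$, a generic pair $(g_1,g_2)$ is $2$-curved.*

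**PROOF.** Choose $x_0\in\operatorname{int}\mathbb X\setminus\{0\}$ with $g(x_0)\ne0$. Suppose that $g,Y_0,\dots,Y_{n-2}$ are linearly independent at $x_0$. Near $x_0$, the equation in (6) then has a unique smooth solution with $J=n-1$ and $a_{n-1}=1$. The vector $W(x_0)$ equals $Y_n(x_0)$ plus a continuous function of $g(x_0),Y_0(x_0),\dots,Y_{n-1}(x_0)$. Linear independence together with $W(x_0)\ne0$ is therefore an open and dense condition on $Y_0(x_0),\dots,Y_n(x_0)$.

In coordinates with $g=\partial_1$, we have $Y_j=\partial_1^jY$. For $Y=\operatorname{ad}_gf$ or $Y=\operatorname{ad}_g^2f$, these vectors can thus be varied freely by perturbing $f$ near $x_0$. The same argument applies to $Y=g_2$ and $g=g_1$, since $g_1\not\equiv0$ generically. $\square$

**Corollary 4.3.**

*(a) Let the inputs be rectifiable and not all zero on $\operatorname{int}\mathbb X$. For generic $f$, the optimal order of the plant is four. Moreover, for every $\alpha>0$, the surrogates with $M\le h^{-\alpha}$ have optimal order*
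$$\min\{2+\alpha,\ 4\}.$$

*(b) Under either hypothesis of item 3 of Theorem 4.1, and in particular for generic plants with $m\ge2$, the optimal order is two.*

**PROOF.** The lower bounds follow from Theorem 4.1 and Proposition 4.2. For the upper bounds, apply Theorem 3.3 with (5) and $p=4$ in (a), and with $\phi_h=\mathrm{id}$ and $p=2$ in (b). $\square$

In case (a), no surrogate with a bounded discrete generator improves on $h^2$. Bounded matrices allow order three, and order four requires matrices of norm at least a constant times $1/h$. Larger matrices bring no further gain.

### 4.2 Multi-step predictions

A surrogate is often iterated in the lifted space, starting from $z_0=\Phi(x_0)$:
$$z^+=Az+B_0u+\sum_iu_iB_iz.$$
For $T>0$, let $e_T$ be the supremum of $\|z_k-\Phi(x_k)\|$ over all $kh\le T$, all input sequences in $\mathbb U$, and all $x_0$ whose true trajectory stays in $\mathbb X$ up to time $kh$.

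**Theorem 4.4.** *Let $g$ be an input direction. Suppose that $\operatorname{ad}_g^3Y\not\equiv0$ on $\operatorname{int}\mathbb X$ for some $Y$ in the Lie algebra generated by $f$ and $g$. For all $L$ and $T$, there are $c_0,h_0>0$ such that every $L$-admissible surrogate with $h\le h_0$ satisfies $e_T\ge c_0h$.*

**PROOF** (Sketch). Independent zero-mean inputs leave the mean of $z_k$ unchanged, but they cause a diffusion of order $h$ in the plant. The full proof is in Appendix B. $\square$

The hypothesis of item 1 of Theorem 4.1 implies this hypothesis with $Y=f$, so it is generic as well. For the plants of Corollary 4.3(a), the re-lifted predictor of Corollary 3.4 is thus two orders more accurate than every admissible lifted iteration. This gives a dictionary-independent reason for reprojection (van Goor et al., 2023).

## 5 Examples

### 5.1 A scalar bilinear plant

For $\dot x=x+(1+x)u$, we have $\operatorname{ad}_g^jf=(-1)^{j-1}\partial_x$ for $j\ge1$. Hence the hypotheses of items 1 and 2 of Theorem 4.1 hold.

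On $\mathbb X=[-\frac12,\frac12]$, every orbit of $g$ leaves the domain, and the optimal order is four. On $\mathbb X=[-2,2]$, the orbit of $-g$ through $0$ converges to $-1$, and the optimal order is two. The optimal order thus depends on the domain, although the continuous-time plant is exactly bilinear.

### 5.2 The unicycle

Let $f=0$, $g=g_1=\partial_\theta$ and $Y=g_2=\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2}$. Then $Y_2=-Y_0$. Condition (6) holds with $\kappa=2$, $(a_0,a_1,a_2)=(2,0,1)$, $b=0$ and $W=Y_1$. The optimal order is two on every domain.

### 5.3 The inverted pendulum

The pendulum benchmark of SafEDMD has the form
$$\dot\theta=\omega,\qquad\dot\omega=a(\theta)-d\,\omega+u \tag{7}$$
with $a(\theta)=9.81\sin\theta$. It is not generic, since $\operatorname{ad}_g^2f=0$.

**Proposition 5.1.** *Let $d\in\mathbb R$, and let $a$ be smooth with $a(0)=0$ and $a'''(\theta)\not\equiv0$ on $\operatorname{int}\mathbb X$. Then the optimal order of (7) is seven.*

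The proof is in Appendix C.

The multi-step barrier still applies to the pendulum. From
$$[f,\ P\partial_\theta+Q\partial_\omega]=(fP-Q)\,\partial_\theta+(fQ-a'P+dQ)\,\partial_\omega,$$
the $\partial_\omega$-component of $\operatorname{ad}_f^5g$ is a cubic polynomial in $\omega$ with leading coefficient $a^{(4)}(\theta)\not\equiv0$. Thus Theorem 4.4 holds with $Y=\operatorname{ad}_f^5g$.

## 6 Conclusion and outlook

Among uniformly bi-Lipschitz dictionaries, the second-order term in bilinear Koopman error bounds is unavoidable for generic multi-input plants. For one input without trapped orbits, it can be reduced to fourth order, and generically no further. The price is a stiff surrogate, and generically the gain persists over a fixed horizon only if the lifted iteration is abandoned, for instance by re-lifting. Two questions remain open: how to learn the coordinates (5) from finite noisy data, and how to design robust controllers that exploit the small residual of these coordinates.

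## Appendix A. Proof of Theorem 4.1

### A.1 Operators that annihilate a sequence of dictionaries

Fix a sequence $\Phi_\nu$ of $L$-admissible dictionaries of arbitrary sizes, and write $\langle\psi,\Phi\rangle=\int_{\mathbb D}\psi\,\Phi\,dx$. By (3), $\|\langle\psi,\Phi_\nu\rangle\|\le C\|\psi\|_\infty$ with $C$ independent of $\nu$. Hence
$$\mathcal N=\{\psi\in C(\mathbb D):\ \|\langle\psi,\Phi_\nu\rangle\|\to0\}$$
is a closed subspace. Moreover, if $\psi_\nu\to\psi$ uniformly and $\|\langle\psi_\nu,\Phi_\nu\rangle\|\to0$, then $\psi\in\mathcal N$.

For an open set $\Omega\subset\operatorname{int}\mathbb X$, let $\mathcal I$ be the set of linear differential operators $E$ with smooth coefficients on $\Omega$ such that $E^*\chi\in\mathcal N$ for all $\chi\in C_c^\infty(\Omega)$. Here $E^*$ is the formal adjoint. Since $(E_1E)^*=E^*E_1^*$, the set $\mathcal I$ is a left ideal. Membership is preserved when $\Omega$ is shrunk.

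**Lemma A.1.** *The ideal $\mathcal I$ contains no nonzero vector field. If $g$ has a nonstationary forward orbit in $\Omega$, then $g^2\notin\mathcal I$.*

**PROOF.** Let $W$ be a vector field with $W(y)\ne0$ and local flow $\gamma_t$. Fix a small $\tau>0$ with $\delta=\|\gamma_\tau y-y\|>0$. Let $\rho_0$ be a smooth probability density, and let $\rho_t$ be its push-forward under $\gamma_t$. Concentrate $\rho_0$ near $y$, so that $\rho_t$ is supported in $\Omega$ for $t\le\tau$, and $\rho_0,\rho_\tau$ are supported within $\delta/(4L^2)$ of $y,\gamma_\tau y$, respectively. Then (3) gives
$$\|\langle\rho_\tau-\rho_0,\Phi_\nu\rangle\|\ge\frac{\delta}{2L}\qquad\text{for all }\nu. \tag{8}$$
If $W\in\mathcal I$, then $\partial_t\rho_t=W^*\rho_t\in\mathcal N$. Integration yields $\rho_\tau-\rho_0\in\mathcal N$, contradicting (8).

For the second claim, take $W=g$ and $y$ on the orbit. Choose $T>\tau$ with $(\tau/T)L\operatorname{diam}\mathbb X\le\delta/(4L)$. Then concentrate $\rho_0$ further, so that $\rho_t$ is supported in $\Omega$ for $t\le T$. If $g^2\in\mathcal I$, then $\partial_t^2\rho_t\in\mathcal N$, and two integrations give
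$$\rho_\tau-\rho_0-\tfrac\tau T(\rho_T-\rho_0)\in\mathcal N.$$
By (3) and (8), the pairing of this function with $\Phi_\nu$ has norm at least $\delta/(4L)$, a contradiction. $\square$

**Lemma A.2.** *Let $\Omega=\operatorname{int}\mathbb X$. If $(g,Y)$ is $\kappa$-curved, then $\mathcal I$ cannot contain both $g^2$ and $[g,Y]+\kappa Yg$.*

**PROOF.** Set $E_j=Y_{j+1}+(\kappa+j)Y_jg$. From $gY_j=Y_{j+1}+Y_jg$, we obtain
$$gE_j=E_{j+1}+(\kappa+j)Y_jg^2.$$
If $g^2,E_0\in\mathcal I$, then all $E_j$ lie in $\mathcal I$ by induction. On the open set of (6), this gives $W=\sum_ja_jE_j-bg^2\in\mathcal I$, contradicting Lemma A.1. $\square$

### A.2 The second input derivative of the sampled flow

Restrict the inputs to the multiples $u\bar u$, where now $u\in[-v,v]$ is a scalar and $v>0$ is so small that they lie in $\mathbb U$. This gives a surrogate for the single-input plant with generator $\mathcal L=f+ug$. Its residual satisfies $\sup\|r\|\le Cc$, where $C$ depends only on $L$, $\mathbb X$ and $\mathbb U$.

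Define
$$V=(\partial_uF_h^u)\circ(F_h^u)^{-1},\qquad S=(\partial_u^2F_h^u)\circ(F_h^u)^{-1}.$$
The vector field $V$ is standard in discrete-time geometric control (Jakubczyk and Sontag, 1990). A prime denotes the $u$-derivative at a fixed end point $y=F_h^u(x)$. By the chain rule,
$$\partial_u^2(\varphi\circ F_h^u)=(H\varphi)\circ F_h^u,\qquad H\varphi=(V^2+V')\varphi=D^2\varphi[V,V]+D\varphi\,S. \tag{9}$$

Write $Z_j=\operatorname{ad}_g^jf$. The variation-of-constants formula gives the Taylor series $\sum_{k\ge0}\frac{(-1)^kh^{k+1}}{(k+1)!}\operatorname{ad}_{\mathcal L}^kg$ for $V$. Since $[\mathcal L,g]=-Z_1$,
$$V=hg+\tfrac{h^2}2Z_1-\tfrac{h^3}6[\mathcal L,Z_1]+\tfrac{h^4}{24}[\mathcal L,[\mathcal L,Z_1]]+O(h^5).$$
Thus $V'=-\frac{h^3}6Z_2+O(h^4)$ and $V''=\frac{h^4}{12}Z_3+O(h^5)$. Using $H'=VV'+V'V+V''$ and $gZ_2=Z_3+Z_2g$, we find
$$H=h^2g^2+O(h^3),\qquad H'=-\tfrac{h^4}{12}\,(Z_3+4Z_2g)+O(h^5). \tag{10}$$
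These are expansions of the smooth coefficients of second-order differential operators.

**Lemma A.3.** *Let $P=H$, or let $P=H'-2\lambda H$ with a smooth function $\lambda(y,u,h)$. Suppose that $P=h^pE+O(h^{p+1})$ with $E$ independent of $u$. For each $\chi\in C_c^\infty(\operatorname{int}\mathbb X)$, there are functions $\psi_h$ supported in $\operatorname{supp}\chi$, with $\psi_h\to E^*\chi$ in $C^\infty$, such that*
$$\|\langle\psi_h,\Phi\rangle\|\le C\,c\,h^{-p}$$
*for all small $h$ and all $L$-admissible surrogates, with $C$ independent of the surrogate. In particular, $E\in\mathcal I$ for every sequence with $h_\nu\to0$ and $c_\nu/h_\nu^p\to0$.*

**PROOF.** Fix $\zeta\in C_c^\infty(-v,v)$ with integral one, and set $\psi_h=h^{-p}\int\zeta(u)\,P^*\chi\,du$. The support and convergence claims follow directly.

We have $h^p\psi_h=\int H^*\chi_1\,du$, where $\chi_1=\zeta\chi$ in the first case. In the second case, integration by parts in $u$ gives the same identity with $\chi_1=-(\zeta'+2\lambda\zeta)\chi$. Put
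$$\chi_2(x,u)=\chi_1(F_h^u(x),u)\,\det D_xF_h^u(x).$$
For small $h$, this function is compactly supported in $\operatorname{int}\mathbb X\times(-v,v)$, with derivatives bounded uniformly in $h$. For smooth $\varphi$, equation (9), a change of variables and integration by parts yield
$$h^p\langle\psi_h,\varphi\rangle=\iint\partial_u^2\chi_2(x,u)\,\varphi(F_h^u(x))\,dx\,du.$$
By uniform approximation, this also holds for $\varphi=\Phi$. Now insert (4). The part that is affine in $u$ integrates to zero, and the residual contributes at most $Cc$. $\square$

### A.3 Proof of the three barriers

In each case, we suppose that the bound fails. This gives a sequence of $L$-admissible surrogates with $h_\nu\to0$, along which the ratio of $c$ to the claimed rate tends to zero. We form $\mathcal I$ for this sequence with $\Omega=\operatorname{int}\mathbb X$.

*Item 1.* Here $c_\nu/h_\nu^4\to0$. By (10) and Lemma A.3, both $g^2$ and $Z_3+4Z_2g$ lie in $\mathcal I$. This contradicts Lemma A.2 with $Y=Z_2$ and $\kappa=4$.

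*Item 2.* Here $c_\nu(1+M_\nu)/h_\nu^2\to0$, so $g^2\in\mathcal I$. Let $\mathcal P_t^u$ be the push-forward of densities under $F_t^u$, which is the adjoint of $\mathcal K_t^u$. Take $\psi_h$ from Lemma A.3 with $P=H$, and pair (4) at $u=0$ with $\psi_h/h$:
$$\Big\langle\frac{\mathcal P_h^0-I}h\,\psi_h,\ \Phi\Big\rangle=\frac{A-I}h\,\langle\psi_h,\Phi\rangle+\frac1h\langle\psi_h,r(\cdot,0)\rangle.$$
The right side has norm at most $C(Mc/h^2+c/h)$, which tends to zero. The test function on the left converges uniformly to $f^*(g^2)^*\chi$. Hence
$$g^2f=Z_2+2Z_1g+fg^2\in\mathcal I.$$
It follows that $Z_2+2Z_1g\in\mathcal I$, contradicting Lemma A.2 with $Y=Z_1$ and $\kappa=2$.

*Item 3.* Here $c_\nu/h_\nu^2\to0$, so the square of every input direction lies in $\mathcal I$. A trapped orbit contradicts Lemma A.1. Furthermore,
$$(g+g_j)^2-g^2-g_j^2=[g,g_j]+2g_jg\in\mathcal I.$$
If $(g,g_j)$ is $2$-curved, this contradicts Lemma A.2. $\square$

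## Appendix B. Proof of Theorem 4.4

We use a weak-error expansion in the spirit of Talay and Tubaro (1990), with the notation of Appendix A. Suppose that $e_T/h\to0$ along a sequence of $L$-admissible surrogates with $h\to0$. Fix $\chi\in C_c^\infty(\operatorname{int}\mathbb X)$. All durations below are so small that their sum is less than $T$ and that trajectories from $\operatorname{supp}\chi$ stay in $\mathbb X$.

Apply $k$ independent inputs, each equal to $\pm v$ with probability $\frac12$. Then apply constant inputs $u_1,\dots,u_j\in\{0,v\}$ for durations $t_1,\dots,t_j$ that are multiples of $h$. The lifted prediction is affine in each input separately. Its expectation therefore equals the prediction with the first $k$ inputs set to zero. With
$$\mathcal A=\tfrac12(\mathcal P_h^v+\mathcal P_h^{-v}),\qquad\mathcal Q=\mathcal P_{t_j}^{u_j}\cdots\mathcal P_{t_1}^{u_1},$$
integration over the initial state gives
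$$\big\|\langle\mathcal Q(\mathcal A^k-\mathcal P_{kh}^0)\chi,\ \Phi\rangle\big\|\le2e_T\|\chi\|_{L^1}. \tag{11}$$

In the supremum norm, $\|\mathcal A\|\le e^{Ch}$. Uniformly for $\psi$ in bounded sets of $C^3$,
$$(\mathcal A-\mathcal P_h^0)\psi=\tfrac{v^2h^2}2(g^2)^*\psi+O(h^3).$$
We use the telescoping identity
$$\mathcal A^k-\mathcal P_{kh}^0=\sum_{i=0}^{k-1}\mathcal A^{k-1-i}(\mathcal A-\mathcal P_h^0)\mathcal P_{ih}^0$$
twice. First, it shows that $\mathcal A^k\psi=\mathcal P_{kh}^0\psi+O(h)$, uniformly for $kh\le T$ and such $\psi$. Inserting this estimate back into the identity shows that, as $kh\to t$,
$$h^{-1}(\mathcal A^k-\mathcal P_{kh}^0)\chi\ \longrightarrow\ \frac{v^2}2\int_0^t\mathcal P_{t-s}^0(g^2)^*\mathcal P_s^0\chi\,ds\qquad\text{uniformly}.$$

Rounding all durations to multiples of $h$, we conclude from (11) that
$$\mathcal Q\int_0^t\mathcal P_{t-s}^0(g^2)^*\mathcal P_s^0\chi\,ds\in\mathcal N$$
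for all small real $t,t_1,\dots,t_j\ge0$. Since $\mathcal N$ is a closed subspace, we may differentiate once in each duration at zero. This gives
$$g^2(f+u_1g)\cdots(f+u_jg)\in\mathcal I.$$
Taking linear combinations, $g^2E\in\mathcal I$ for every noncommutative polynomial $E$ in $f$ and $g$. The vector field $Y$ is such a polynomial, and $\mathcal I$ is a left ideal. Hence
$$\operatorname{ad}_g^3Y=g^3Y-3g^2Yg+3gYg^2-Yg^3\in\mathcal I,$$
contradicting Lemma A.1. $\square$

## Appendix C. Proof of Proposition 5.1

*Part I: Expansion of $V$ and $S$.* Let $\theta(t)$, $0\le t\le h$, be the trajectory of (7) that ends at $y$ under the input $u$. Set $\mathcal E=\partial_t^2+d\,\partial_t-a'(\theta(t))$. Primes on $a$ denote derivatives in $\theta$, and all other primes are as in Appendix A.2.

Let $\xi_1,\xi_2$ be the first two $u$-derivatives of $\theta(t)$ at a fixed initial state. Then $V=(\xi_1,\dot\xi_1)(h)$ and $S=(\xi_2,\dot\xi_2)(h)$. Let $\eta$ be the $u$-derivative of $\theta(t)$ at a fixed end point. It solves $\mathcal E\eta=1$ with zero data at $t=h$. With zero data at $t=0$, we have
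$$\begin{aligned}\mathcal E\xi_1&=1,&\mathcal E\xi_2&=a''\xi_1^2,\\ \mathcal E\xi_1'&=a''\eta\xi_1,\qquad&\mathcal E\xi_2'&=a'''\eta\xi_1^2+2a''\xi_1\xi_1'+a''\eta\xi_2.\end{aligned}$$

If $\mathcal E\xi=\sigma=O(h^k)$ with zero initial data, then
$$\dot\xi(t)=\int_0^t\sigma(s)\,ds+O(h^{k+2}),\qquad\xi(t)=\int_0^t(t-s)\sigma(s)\,ds+O(h^{k+3}).$$
Thus $\xi_1=t^2/2+O(h^3)$, and likewise $\eta=(h-t)^2/2+O(h^3)$. It follows that $\xi_2,\xi_1'=O(h^6)$. Evaluating the derivatives of $a$ at the end point, we obtain
$$\begin{aligned}V&=\Big(\tfrac{h^2}2+O(h^3),\ h+O(h^2)\Big),&V'&=\Big(\tfrac{a''h^6}{240}+O(h^7),\ \tfrac{a''h^5}{120}+O(h^6)\Big),\\ S&=O(h^5),&S'&=\Big(0,\ \tfrac{a'''h^7}{840}\Big)+O(h^8).\end{aligned}$$
The three constants are the integrals over $[0,1]$ of $t^2(1-t)^3/4$, $t^2(1-t)^2/4$ and $t^4(1-t)^2/8$.

*Part II: Lower bound.* The function $\lambda=\dot\xi_1'(h)/\dot\xi_1(h)=a''h^4/120+O(h^5)$ is smooth, and $V'-\lambda V=O(h^7)$. By (9),
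$$(H'-2\lambda H)\varphi=2D^2\varphi[V,V'-\lambda V]+D\varphi\,(S'-2\lambda S).$$
Therefore
$$H'-2\lambda H=\tfrac{h^7}{840}\,a'''\partial_\omega+O(h^8).$$
If $c/h^7\to0$ along a sequence of $L$-admissible surrogates with $h\to0$, Lemma A.3 places the nonzero vector field $a'''\partial_\omega$ in $\mathcal I$. This contradicts Lemma A.1.

*Part III: Upper bound.* Write
$$H=h^2\partial_\omega^2+h^3H_1+O(h^4),\qquad S=h^5S_5+h^6S_6+O(h^7).$$
The terms $H_1,S_5,S_6$ are independent of $u$, because $H'=O(h^4)$ and $S'=O(h^7)$. Integrating twice from $\omega=0$, solve
$$\partial_\omega^2\varphi_3=-S_5,\qquad\partial_\omega^2\varphi_4=-S_6-H_1\varphi_3.$$
Then $\phi_h=\mathrm{id}+h^3\varphi_3+h^4\varphi_4$ is uniformly admissible for small $h$. Since $H\,\mathrm{id}=S$, it satisfies $H\phi_h=O(h^7)$. By (9) and the error formula for linear interpolation in $u$, we get $\|\beta_h\phi_h\|\le Ch^7|u|$. Theorem 3.3 with $p=7$ and $\alpha=5$ yields $c\le Ch^7$. $\square$
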